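# One-Shot Distributed Learning of the Single-Index Model with Differential Privacy: Minimax Rate and the Sharp Number of Machines

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the single-index model when $N=sn$ observations are held by $s$ machines, each of which sends one message. For a link of smoothness $p$, Wang, Zhang and Liang obtained the link rate $N^{-p/(2p+1)}$ when $n\gg N^{5/(2p+1)}$, and asymptotic normality of the index when $n\gg N^{5/8}$, both without privacy. We construct an estimator with the same rate and limiting covariance for every $n\ge1$. With $(\varepsilon,\delta)$-differentially private messages, fixed $\varepsilon$ and $d$ covariates, both conclusions hold once $n\ge N^{2d/\{(d+1)(2p+1)\}}\log^{18}N$. No private one-shot protocol attains the link rate with a smaller exponent of $N$. More generally, we determine the one-shot private minimax rate for the link, up to logarithmic factors, for all $s$, $n$ and $\varepsilon\le1$ and polynomially small $\delta$. It contains a dimension-dependent term that is absent when the index is known.

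*Key words and phrases:* Asymptotic normality; Differential privacy; Distributed learning; Minimax rate; Single-index model.

## 1. Introduction

The single-index model (SIM) describes a response through an unknown function of one linear combination of the covariates. With pooled data, the direction can be estimated at the parametric rate and the link at a one-dimensional rate (Ichimura, 1993; Härdle, Hall and Ichimura, 1993). We ask how far these properties survive when the data are split among many machines, each of which reports once and must protect its records.

Wang, Zhang and Liang (to appear), henceforth WZL, analyze a divide-and-conquer (DC) estimator that averages local spline fits. Their Theorem 3 gives the optimal link rate if $n\gg N^{5/(2p+1)}$. Their Theorem 4 gives the full-sample limiting distribution of the index if $n\gg N^{5/8}$. For their private algorithm they prove approximate stationarity, which does not bound the estimation error. The distributed methods of Jiang and Peng (2023) and Zhu, Xu and Zhu (2025) are iterative and not private.

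Under differential privacy (DP), the closest minimax result is that of Cai, Chakraborty and Vuursteen (2024). For regression on one uniform covariate, which corresponds to a known index, they obtain the rate $N^{-p/(2p+1)}+(sn^2\varepsilon^2)^{-p/(2p+2)}$ up to logarithms. Private sliced inverse regression (He, Zhang and Chen, 2023; Xia, Zhang and Cai, 2024) targets directions rather than the link, and Auddy, Peng and Paul (2026) treat parametric M-estimation. Forbidding interaction is known to be costly in other locally private problems (Acharya et al., 2022; Butucea, Rohde and Steinberger, 2023). To our knowledge, its cost in the SIM has not been determined.

The difficulty is that a machine knows the index only to accuracy $n^{-1/2}$. To describe the link at a finer resolution, it must spread its privacy budget over all directions that it cannot exclude. Our machines release their empirical characteristic functions on a cone of such directions, and our lower bound shows that the resulting cost is unavoidable.

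Several ingredients come from earlier work. Noisy characteristic functions were used as private sketches by Chatalic et al. (2022), and our final update is the classical one-step correction (Bickel et al., 1993). The lower bound builds on the private Assouad method of Duchi, Jordan and Wainwright (2018), and on replacing approximate by pure local privacy, as in Bun, Nelson and Stemmer (2019). It also uses the smoothing property of the Radon transform (Natterer, 1986) and Prouhet's sign sequence (Allouche and Shallit, 1999).

### 1.1 Our contributions

- We show that the one-shot private minimax rate for the link is, up to logarithmic factors, the smaller of $1$ and
$$
\mathcal R(\varepsilon)=N^{-\frac{p}{2p+1}}+(sn^2\varepsilon^2)^{-\frac{p}{2p+2}}+\big(sn^{(d+3)/2}\varepsilon^2\big)^{-\frac{p}{2p+d+1}}. \tag{1.1}
$$
The third term is new. For $n=1$ the rate is $(N\varepsilon^2)^{-p/(2p+d+1)}$, so the curse of dimensionality returns.

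- For fixed $\varepsilon$, one private protocol attains both conclusions of WZL, with no logarithmic loss in accuracy, once $n$ exceeds $N^{2d/\{(d+1)(2p+1)\}}$ by a logarithmic factor. This exponent is sharp and is always below $2/5$. For $d=5$ and $p=4$ it is $5/27$, compared with $5/8$.

- Without privacy, the same estimator attains both conclusions for any number of machines.

### 1.2 Organization

Section 2 constructs the estimator and treats the non-private case. Section 3 gives the private upper and lower bounds. Section 4 discusses limitations. All proofs are in the Appendix.

### 1.3 Notation

Let $N\ge3$ and $\ell=\log N$. We write $\|\cdot\|$ for the Euclidean norm, and $\Pi_R$ for projection onto the centered ball of radius $R$ in $\mathbb R$ or $\mathbb C$. The sine of the angle between nonzero vectors is $\theta(\beta,\beta')$; it is a metric on lines through the origin. Constants $c,C>0$ depend only on the quantities $d,p,b,L$ introduced below, and $\tilde O$ hides a power of $\ell$. The empirical measure of all observations is $P_N$, and $P$ denotes expectation over a new observation with all estimates held fixed.

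## 2. Distributed Estimation of the Single-Index Model

### 2.1 Single-index model

Machine $j$ holds the observations indexed by $G_j$, where $|G_j|=n$ and $N=sn$. The observations are independent copies of $(Y,X)\in\mathbb R\times\mathbb R^d$, with $d\ge2$ fixed and
$$
Y=f_0(U)+\xi,\qquad U=\alpha_0^\top X,\qquad E(\xi\mid X)=0 .
$$
As in WZL, write $\alpha_0=\alpha(\tau_0)$, where $\alpha(\tau)=(\sqrt{1-\|\tau\|^2},\tau^\top)^\top$ has Jacobian $\mathrm J(\tau)$. With $\mathrm J=\mathrm J(\tau_0)$ and $\psi_0=f_0'(U)\{X-E(X\mid U)\}$, put
$$
A=\mathrm J^\top E(\psi_0\psi_0^\top)\mathrm J,\qquad \Sigma=\mathrm J^\top E(\xi^2\psi_0\psi_0^\top)\mathrm J .
$$
These are the matrices in Theorem 4 of WZL.

### 2.2 Assumptions

Fix $p\ge2$, $0<b\le1/2$ and $L\ge2$, and let $r=\lceil p\rceil-1$. Let $\mathcal H$ consist of the functions on $\mathbb R$ with $|f^{(i)}|\le L$ for $0\le i\le r$ and $|f^{(r)}(u)-f^{(r)}(u')|\le L|u-u'|^{p-r}$. Let $\mathcal A=\{\alpha:\|\alpha\|=1,\ \alpha_1\ge1/L\}$.

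**(A1)** $\alpha_0\in\mathcal A$, $f_0\in\mathcal H$, and $|f_0'(u_0)|\ge1/L$ for some $|u_0|\le b$.

**(A2)** $\|X\|\le1$, and $X$ has a density $g\le L$ with $g\ge1/L$ on $\{\|x\|\le2b\}$. Moreover, $\int|g(x+z)-g(x)|\,dx\le L\|z\|$ for all $z$.

**(A3)** $E\{\exp(\xi^2/L^2)\mid X\}\le2$.

Let $\mathcal P$ be the class of such distributions. Condition (A1) identifies the index without requiring monotonicity. In (A2) the density is unknown and need only have bounded variation, so uniform designs on balls and cubes are included. WZL assume a Hölder density and bound the index densities from below. Condition (A3) is stronger than their non-private variance condition and weaker than the Gaussian condition in their private analysis.

The loss $\|\cdot\|_2$ is the $L_2$ norm on $I=[-b,b]$. The upper bounds use only that the density of $U$ is bounded away from zero on $I$. They therefore hold on any such interval, with constants depending on it.

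### 2.3 Summaries based on each subpopulation

Fix a bandwidth $h\in[N^{-1/(2p+1)},1]$, and put $Y_i^*=\Pi_\ell(Y_i)$.

We first measure how plausible a direction is. Partition $\mathbb R^d$ into congruent cubes $Q$ of diameter $\min\{b/4,1/(2L^2)\}$. For $\beta\ne0$, cut each cube into cells $\mathcal C$ according to the value of $\lfloor\sqrt n\,\beta^\top x/\|\beta\|\rfloor$. Define
$$
T_j(\beta)=\max_Q\Big\|\frac1n\sum_{\mathcal C\subset Q}\ \sum_{i\in G_j:X_i\in\mathcal C}(Y_i^*-\bar Y^*_{\mathcal C})(X_i-\bar X_{\mathcal C})\Big\|,
$$
where the bars denote cell means on machine $j$.

Let $K$ be the power of two in $(2\ell^3/h,4\ell^3/h]$, and let $\Omega=\{\omega\in\mathbb Z^d:\|\omega\|<K\}$. For $m=1,2,4,\dots,K/2$ and $t\in\{\ell^3,\ell^5\}$, set
$$
\Omega_m=\{\omega\in\mathbb Z^d:m\le\|\omega\|<2m\},\quad \rho_m=\frac1m+\frac1{\sqrt n},\quad d_m(t)=\lceil\ell m^d(t\rho_m)^{d-1}\rceil,
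$$
and write $\rho_\star=\rho_{K/2}$. Let $T_{j,m}(t)$ be the smaller of $2t\rho_m$ and the $(d_m(t)+1)$th smallest value of $T_j$ on $\Omega_m$. The latter is taken to be infinite if $|\Omega_m|\le d_m(t)$. Define the weights
$$
w_j(\omega;t)=\min\Big\{1,\frac{\{T_{j,m}(t)-T_j(\omega)\}_+}{t\rho_m}\Big\},\qquad\omega\in\Omega_m .
$$

For $a\in\{0,1\}$, let $c_{j,a}(\omega)=n^{-1}\sum_{i\in G_j}(Y_i^*)^ae^{\mathrm i\omega^\top X_i}$. The message $Z_j$ has the entries $Z_{j,a}(0)=c_{j,a}(0)$ and
$$
Z_{j,a}(\omega)=w_j(\omega;\ell^5)\,\Pi_{\ell^3\rho_m}\{c_{j,a}(\omega)\}\quad(\omega\in\Omega_m),\qquad
Z_{j,2}(\omega)=\rho_\star w_j(\omega;\ell^3)\quad(\omega\in\Omega_{K/2}).
$$
For every data set, the number of nonzero entries is at most
$$
D:=2+2\sum_md_m(\ell^5)+d_{K/2}(\ell^3)\le C\ell^{8d-4}D_h,\qquad D_h:=h^{-1}+h^{-d}n^{-(d-1)/2}. \tag{2.1}
$$

### 2.4 Aggregation of local summaries

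Let $\bar Z_0,\bar Z_1,\bar Z_2$ be the averages of the received messages, and let $\hat\omega$ maximize $\bar Z_2$. Fix a $1/N$-net $\mathcal A_N\subset\mathcal A$ with $O(N^{d-1})$ points. The candidate directions are
$$
\hat{\mathcal A}=\{\alpha\in\mathcal A_N:\theta(\alpha,\hat\omega)\le\ell^4\rho_\star\}.
$$

Fix $\chi:\mathbb R^d\to[0,1]$ that equals one for $\|x\|\le1$ and zero for $\|x\|\ge2$. Fix $\kappa:\mathbb R\to[0,1]$ that is positive exactly on $(-1,1)$ and satisfies $\sum_{k\in\mathbb Z}\kappa(v-k)=1$. We take both in the Gevrey class of order two, meaning that derivatives of order $i$ are bounded by $C^{i+1}(i!)^2$. The usual constructions from $e^{-1/v}$ have this property. For smooth real $G$, the server estimates $E\{Y^aG(X)\}$ by
$$
\hat\mu_a(G)=\operatorname{Re}\sum_{\omega\in\Omega}\gamma_\omega(G)\bar Z_a(\omega),\qquad \gamma_\omega(G)=(2\pi)^{-d}\int\chi(x)G(x)e^{-\mathrm i\omega^\top x}dx .
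$$

For integers $|k|\le1+1/h$, put $v_k=\alpha^\top x/h-k$ and $\kappa_k=\kappa(v_k)$. Let $q_k$ be the vector listing $1,v_k,\dots,v_k^r$, followed by all monomials in $x$ of degree at most $r_0$. The constant $r_0\ge2$ is fixed after Lemma 1. Let $f_k$ be the Taylor polynomial of $f$ of degree $r$ at $kh$. Define
$$
\hat M_k(f,\alpha)=h^{-1}\big[\hat\mu_1(\kappa_kq_k)-\hat\mu_0\{\kappa_kq_kf_k(\alpha^\top x)\}\big],\qquad
\|M\|_h=\Big(h\sum_k\|M_k\|^2\Big)^{1/2}+\frac{\max_k\|M_k\|}{\ell}.
$$
The link estimator and a preliminary index estimator are
$$
(\hat f,\hat\alpha)\in\arg\min_{f\in\mathcal H,\ \alpha\in\hat{\mathcal A}}\|\hat M(f,\alpha)\|_h . \tag{2.2}
$$
For each $\alpha$ this is a convex problem. If $\hat{\mathcal A}$ is empty, take any fixed element of $\mathcal H\times\mathcal A$.

The server then corrects $\hat\alpha=\alpha(\hat\tau)$ using the same messages. With $v_k$ and $\kappa_k$ evaluated at $\hat\alpha$, let $\hat\Gamma_k=h^{-1}\{\hat\mu_0(\kappa_kv_k^{i+i'})\}_{0\le i,i'\le r}$, and define
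$$
\hat z_k=\hat f'(kh)\min\{1,(\ell\lambda_{\min}(\hat\Gamma_k)-1)_+\},\qquad
\hat\Phi_k=\frac{\hat\mu_0(\kappa_kx)}{\max\{\hat\mu_0(\kappa_k),h/(2\ell)\}},
$$
$$
\hat\psi_k=\hat z_k\kappa_k\,(x-\hat\Phi_k),\qquad\hat\psi=\sum_k\hat\psi_k,\qquad\hat F=\sum_k\kappa_k\hat f_k(\hat\alpha^\top x),
$$
$$
\hat S=\hat\mu_1(\hat\psi)-\hat\mu_0(\hat\psi\hat F),\qquad\hat V=\sum_k\hat f'(kh)\hat\mu_0(\hat\psi_kx^\top).
$$
With $\hat{\mathrm J}=\mathrm J(\hat\tau)$, the final index estimator is
$$
\bar\tau=\hat\tau+(\hat{\mathrm J}^\top\hat V\hat{\mathrm J})^{-1}\hat{\mathrm J}^\top\hat S,\qquad\bar\alpha=\alpha(\bar\tau). \tag{2.3}
$$
We keep $\bar\tau=\hat\tau$ if (2.3) is undefined.

**Theorem 1.** *Assume (A1)–(A3) and take $h=N^{-1/(2p+1)}$. As $N\to\infty$, with any $1\le s\le N$, we have $\|\hat f-f_0\|_2=O_{\mathbb P}(N^{-p/(2p+1)})$ and*
$$
\sqrt N(\bar\tau-\tau_0)\to\mathcal N(0,A^{-1}\Sigma A^{-1}),\qquad\sqrt N(\bar\alpha-\alpha_0)\to\mathcal N(0,\mathrm JA^{-1}\Sigma A^{-1}\mathrm J^\top). \tag{2.4}
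$$

**Remark 1.** Without privacy a machine could send its raw data, so message length matters. If $n\ge N^{2/(2p+1)}$, then (2.1) gives $\tilde O(N^{1/(2p+1)})$ nonzero entries. Up to logarithms, this is the length of the spline coefficient vector in WZL.

## 3. Estimation with Differential Privacy

### 3.1 Differential privacy

Throughout, $0<\varepsilon\le1$ and $0<\delta<1$, and records lie in $\mathbb R\times\{\|x\|\le1\}$.

**Definition 1.** In a *one-shot $(\varepsilon,\delta)$-DP protocol*, the machines independently draw messages from kernels $\mathcal Q_j$ applied to their own data, and the estimator is a function of these messages. For all local data sets $z,z'$ that differ in one record, and all measurable $S$, we require
$$
\mathcal Q_j(S\mid z)\le e^\varepsilon\mathcal Q_j(S\mid z')+\delta .
$$
Messages may take values in any standard Borel space. The kernels and the estimator may depend on a public random seed, in which case the inequality must hold for each value of the seed.

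We use the Gaussian mechanism (Dwork and Roth, 2014, Theorem A.1). If replacing one record moves a statistic by at most $\Delta_2$ in Euclidean norm, then adding independent $\mathcal N(0,2\Delta_2^2\log(2/\delta)/\varepsilon^2)$ noise to its coordinates gives $(\varepsilon,\delta)$-DP.

### 3.2 A differentially private algorithm for the single-index model

**Algorithm 1.**

1. Machine $j$ computes $Z_j$.
2. It adds independent $\mathcal N(0,\sigma_0^2)$ noise, with $\sigma_0=36\ell\sqrt{D\log(2/\delta)}/(n\varepsilon)$, to every real coordinate, including the zero ones, and sends the result. A complex entry counts as two real coordinates.
3. The server computes (2.2) and (2.3).

**Theorem 2.** *Algorithm 1 is a one-shot $(\varepsilon,\delta)$-DP protocol.*

Put $\varepsilon_*^2=\varepsilon^2/\{\ell^{8d+9}\log(2/\delta)\}$, and recall $\mathcal R$ from (1.1). The following is our main result.

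**Theorem 3.** *Let $s,n\ge1$ be arbitrary.*

*(i) Run Algorithm 1 with $h^p=\min\{1,\mathcal R(\varepsilon_*)\}$. For every distribution in $\mathcal P$, with probability at least $1-Ce^{-c\ell^2}$,*
$$
\|\hat f-f_0\|_2+\|\hat\alpha-\alpha_0\|\le C\min\{1,\mathcal R(\varepsilon_*)\}.
$$

*(ii) Suppose that $L$ exceeds a constant $L_0(d,p,b)$ and that $\delta\le1/(100Nn)$. Every one-shot $(\varepsilon,\delta)$-DP estimator $\check f$ satisfies*
$$
\sup_{\mathcal P}\mathbb P\big[\|\check f-f_0\|_2\ge c\min\{1,\mathcal R(\varepsilon)\}\big]\ge1/7 .
$$
*This holds even if $X$ is uniform on the unit ball, $\xi$ is standard normal, and $\alpha_0$ is revealed to the server after the messages are sent.*

The third term of (1.1) exceeds the second exactly when $s\varepsilon^2>n^{p-1}$. We next give a condition under which privacy leaves the limiting distribution unchanged.

**Theorem 4.** *Assume (A1)–(A3). Run Algorithm 1 with $h=N^{-\gamma}$, where $1/(2p+2)<\gamma\le1/(2p+1)$ is fixed. If $n\varepsilon_*^2\ge D_h$, then $\|\hat f-f_0\|_2=O_{\mathbb P}(h^p)$ and (2.4) holds.*

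**Corollary 1.** *Let $\varepsilon$ be fixed, let $\delta=N^{-\zeta}$ for a fixed $\zeta>2$, and let $L\ge L_0$. Put*
$$
n_*=N^{2d/\{(d+1)(2p+1)\}}.
$$
*If $n\ge n_*\log^{18}N$, then Algorithm 1 with $h=N^{-1/(2p+1)}$ satisfies all conclusions of Theorem 1. If $n=o(n_*)$, no one-shot $(\varepsilon,\delta)$-DP protocol attains the link rate $N^{-p/(2p+1)}$ uniformly over $\mathcal P$.*

**Remark 2.** For the index alone, taking $\gamma$ near $1/(2p+2)$ shows that $n\ge N^{\gamma'}$ suffices in this setting for any $\gamma'>d/\{(d+1)(p+1)\}$. Under the condition of Theorem 4, the private messages can also be shortened to $\tilde O(D_h)$ entries; see the end of Appendix A.2.

## 4. Discussion

The restrictions on the number of machines in WZL are not intrinsic to one-shot estimation. Privacy does impose a restriction. For fixed $\varepsilon$, the optimal link rate is attainable with up to $N^{1-2d/\{(d+1)(2p+1)\}}$ machines, apart from logarithms, and no more.

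Our upper and lower bounds differ by logarithmic factors in the two privacy terms. Sharpness concerns the link, and hence the joint conclusion; we do not claim that the exponent in Remark 2 is optimal. The procedure uses $p$, $b$ and $L$, and it searches a net whose size is exponential in $d$. Adaptive and practical versions remain to be developed.

## Appendix: Proofs

In the accuracy bounds we may assume that $N$ exceeds a constant. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-c\ell^2}$. Intersections of polynomially many such events also hold w.o.p. By (A3),
$$
E(|Y^*-Y|^2\mid X)\le Ce^{-c\ell^2}. \tag{A.1}
$$
By (A2), every slab of width $t$ has probability at most $Ct$.

### A.1 The local summaries

Write $\theta(\beta)=\theta(\beta,\alpha_0)$, and let $Q_0$ be the cube containing $u_0\alpha_0$. On $Q_0$ we have $\|x\|\le5b/4$ and $g\ge1/L$. Since $f_0'$ is $L$-Lipschitz, $f_0'(\alpha_0^\top x)$ has constant sign and modulus at least $1/(2L)$ there.

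**Lemma 1.** *There is a constant $c_1>0$ with the following property. Let $\|\beta\|=1$, and let $\pi_k\ge0$ and $H_k$ be functions on $\mathbb R$ with $\sum_k\pi_k(\beta^\top x)=1$ on $Q_0$. Then*
$$
\sum_kE\big[1_{Q_0}(X)\pi_k(\beta^\top X)\{f_0(U)-H_k(\beta^\top X)\}^2\big]\ge c_1^2\theta(\beta)^2 .
$$

*Proof.* Write $\alpha_0=(\alpha_0^\top\beta)\beta+\theta e$, where $\theta=\theta(\beta)$ and $e\perp\beta$ is a unit vector. On a segment in $Q_0$ parallel to $e$, the value $\beta^\top x$ is constant, while $f_0(\alpha_0^\top x)$ is monotone with slope at least $\theta/(2L)$ in modulus. If the segment has length $t$, the integrated squared deviation from any constant is therefore at least $\theta^2t^3/(48L^2)$. The cube contains a cylinder with axis $e$ and fixed radius and height. Integrate over this cylinder. ∎

Set $\eta=c_1/(4L)$. Choose $r_0\ge2$ so that every function on the unit ball that is bounded by $L$ and is $2L$-Lipschitz lies within uniform distance $\eta$ of a polynomial of degree at most $r_0$. This is possible by the Arzelà–Ascoli and Weierstrass theorems. The approximating polynomials are bounded on the ball, so their coefficients are bounded.

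*Proof of Theorem 2.* Adding a point $(y^*,x)$ to a cell with $k$ points changes its centered cross-product sum by $k(k+1)^{-1}(y^*-\bar Y^*)(x-\bar X)$, which has norm at most $4\ell$. Replacing a record thus changes each $T_j(\omega)$, and each order statistic of these values, by at most $8\ell/n$. Hence $w_j(\omega;t)$ changes by at most $16\ell/(nt\rho_m)$.

Each $c_{j,a}(\omega)$ changes by at most $2\ell/n$, and its projection has modulus at most $\ell^3\rho_m$. Every entry of $Z_j$ therefore changes by at most $18\ell/n$. By (2.1), at most $2D$ entries change. Apply the Gaussian mechanism with $\Delta_2=18\ell\sqrt{2D}/n$. ∎

**Lemma 2.** *W.o.p., the following hold for all $j$, $m$, $\omega\in\Omega_m$, $a\in\{0,1\}$ and $t\in\{\ell^3,\ell^5\}$.*

*(a) If $\theta(\omega)\le ct\rho_m$, then $w_j(\omega;t)=1$. If $w_j(\omega;t)>0$, then $\theta(\omega)\le Ct\rho_m$.*

*(b) $|c_{j,a}(\omega)|\le\ell^3\rho_m$.*

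*Proof.* Fix a unit vector $\beta$, with $\theta$ and $e$ as in Lemma 1. Given that a cell contains $k$ points, its cross-product sum has mean $(k-1)_+\operatorname{Cov}(X,Y^*\mid\mathcal C)$. There are $O(\sqrt n)$ cells of positive probability. By (A.1), the vector associated with $Q$ in the definition of $T_j(\beta)$ has mean $y_Q+O(n^{-1/2})$, where
$$
y_Q=\sum_{\mathcal C\subset Q}\mathbb P(X\in\mathcal C)\operatorname{Cov}\{X,f_0(U)\mid\mathcal C\}.
$$
Within a cell, $\beta^\top X$ varies by at most $n^{-1/2}$ and $U$ by at most $2\theta+n^{-1/2}$. Thus
$$
\|y_Q\|\le C(\theta+n^{-1/2}),\qquad|\beta^\top y_Q|\le Cn^{-1/2}(\theta+n^{-1/2}).
$$
For cells in $Q_0$, the covariances $\operatorname{Cov}\{U,f_0(U)\mid\mathcal C\}$ have a common sign. Their moduli are at least $\operatorname{Var}\{f_0(U)\mid\mathcal C\}/L$, because $f_0$ is monotone and $L$-Lipschitz there. Lemma 1 gives $|\alpha_0^\top y_{Q_0}|\ge c\theta^2$, and hence
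$$
\theta\|y_{Q_0}\|\ge c\theta^2-Cn^{-1/2}(\theta+n^{-1/2}).
$$
This yields $\|y_{Q_0}\|\ge c\theta-Cn^{-1/2}$ when $\theta\ge n^{-1/2}$, and that bound is trivial otherwise. The bounded differences inequality, with differences $8\ell/n$, now shows that w.o.p.
$$
c\theta(\omega)-2\ell^2n^{-1/2}\le T_j(\omega)\le C\theta(\omega)+2\ell^2n^{-1/2}\quad\text{for all }j,\omega.
$$
In particular, $T_j(\omega)<2t\rho_m$ implies $\theta(\omega)\le Ct\rho_m$. At most $Cm(mt\rho_m)^{d-1}\le d_m(t)$ points of $\Omega_m$ satisfy the last inequality. Hence $T_{j,m}(t)=2t\rho_m$, and (a) follows.

For (b), let $H$ be either $g$ or $gf_0(\alpha_0^\top\cdot)$. With $z=\pi\omega/\|\omega\|^2$, (A2) gives
$$
\Big|\int He^{\mathrm i\omega^\top x}dx\Big|\le\frac12\int|H(x+z)-H(x)|\,dx\le C/m .
$$
By (A.1) and Hoeffding's inequality, $|c_{j,a}(\omega)|\le C/m+2\ell^2n^{-1/2}$ w.o.p. ∎

### A.2 The aggregated summaries

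Let $\sigma=\sigma_0/\sqrt s$, with $\sigma=0$ in the non-private case. By (2.1), Algorithm 1 has
$$
\sigma^2\le C\ell^{-11}D_h/(sn^2\varepsilon_*^2). \tag{A.2}
$$
Lemmas 3–5 assume that, for a sufficiently small constant $h_0\le b/4$,
$$
N^{-1/(2p+1)}\le h\le h_0,\qquad\sigma\le\ell^{-5}h^{p+1/2}. \tag{A.3}
$$

An *atom* with direction $\alpha$ is a function $G_k^\alpha(x)=x^\nu\phi(\alpha^\top x/h-k)$. Here $|\nu|\le r_0$, and $\phi(v)$ is $v^i\kappa(v)$ or $v^i\kappa(v)\kappa(v-k')$, with $i\le2r$ and $k'\in\{-1,0,1\}$. The server applies $\hat\mu_a$ only to linear combinations of atoms.

Let $W_a(G)$ be the contribution of the privacy noise to $\hat\mu_a(G)$. It is linear in $G$. For fixed $G$ it is centered Gaussian, and Parseval's identity gives
$$
\operatorname{Var}W_a(G)\le\sigma^2\int\chi^2G^2 . \tag{A.4}
$$
Put $\mathcal E_a(G)=(P_N-P)\{(Y^*)^aG\}+W_a(G)$. Let $\alpha^\circ$ be a point of $\mathcal A_N$ nearest to $\alpha_0$.

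**Lemma 3.** *W.o.p., $\alpha^\circ\in\hat{\mathcal A}$, and every atom $G$ with direction in $\hat{\mathcal A}$ satisfies*
$$
\hat\mu_a(G)=P(Y^aG)+\mathcal E_a(G)+O(N^{-2}).
$$

*Proof.* Work on the event of Lemma 2. A lattice point nearest to $(3K/4)\alpha_0$ lies in $\Omega_{K/2}$ and has $\theta(\omega)\le C/K$. At this point the noise-free value of $\bar Z_2$ is $\rho_\star$. W.o.p. all noise terms in $\bar Z_2$ have modulus at most $\ell\sigma<1/K\le\rho_\star/2$. Thus some $w_j(\hat\omega;\ell^3)$ is positive, and $\theta(\hat\omega)\le C\ell^3\rho_\star$. It follows that $\alpha^\circ\in\hat{\mathcal A}$, and that $\theta(\alpha)\le2\ell^4\rho_\star$ for every $\alpha\in\hat{\mathcal A}$.

For such $\alpha$, let $\Omega(\alpha)$ be the set of lattice points within distance $\ell^3$ of the segment $\{t\alpha/h:|t|\le\ell^3\}$. Then $\Omega(\alpha)\subset\Omega$. For $\omega\in\Omega(\alpha)\cap\Omega_m$,
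$$
\theta(\omega)\le\ell^3/m+2\ell^4\rho_\star\le3\ell^4\rho_m .
$$
By Lemma 2, no machine downweights or clips these entries. The noise-free value of $\bar Z_a(\omega)$ therefore equals $P_N\{(Y^*)^ae^{\mathrm i\omega^\top X}\}$ on $\Omega(\alpha)$. Elsewhere both quantities have modulus at most $\ell$.

The functions $\phi$ and $\chi x^\nu$ are compactly supported and Gevrey of order two. Repeated integration by parts bounds their Fourier transforms, denoted by $\mathcal F$, by $C\exp(-c\|\cdot\|^{1/2})$. Fourier inversion for $\phi$ gives
$$
|\gamma_\omega(G_k^\alpha)|\le\int|\mathcal F\phi(t)|\,|\mathcal F(\chi x^\nu)(\omega-t\alpha/h)|\,dt .
$$
Splitting the integral at $|t|=\ell^3$ yields $\sum_{\omega\notin\Omega(\alpha)}|\gamma_\omega(G_k^\alpha)|\le Ce^{-c\ell^{3/2}}$. Finally, $G(x)=\sum_{\omega\in\mathbb Z^d}\gamma_\omega(G)e^{\mathrm i\omega^\top x}$ on the unit ball. Together with (A.1), this proves the claim. ∎

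**Lemma 4.** *W.o.p., for all $\alpha\in\mathcal A_N\cup\{\alpha_0\}$ and all $a,\nu,\phi$,*
$$
\max_k|\mathcal E_a(G_k^\alpha)|\le C\ell\sqrt h\,(N^{-1/2}+\sigma),\qquad\sum_k\mathcal E_a(G_k^\alpha)^2\le Ch^{2p+1}.
$$
*If also $\|\alpha-\alpha_0\|\le h$, then*
$$
\max_k|\mathcal E_a(G_k^\alpha-G_k^{\alpha_0})|\le C\ell\sqrt h\,(N^{-1/2}+\sigma)\,\|\alpha-\alpha_0\|/h .
$$

*Proof.* On the support of $\chi$, the function $G_k^\alpha$ is bounded by $C$ and vanishes outside a slab of width $Ch$. The same is true of $h(G_k^\alpha-G_k^{\alpha_0})/\|\alpha-\alpha_0\|$ when $0<\|\alpha-\alpha_0\|\le h$. Bernstein's inequality, (A.4) and $Nh\ge N^{4/5}$ give the first and third bounds.

For the second, we use the following consequence of Talagrand's inequality (Bousquet, 2002). Suppose that $\|V\|\le B$, and that $E(u^\top V)^2\le v$ for all unit vectors $u$. Then, with probability at least $1-e^{-t}$,
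$$
\|(P_N-P)V\|\le C\{(E\|V\|^2/N)^{1/2}+(vt/N)^{1/2}+Bt/N\}.
$$
The vector $V=\{(Y^*)^aG_k^\alpha(X)\}_k$ has at most two nonzero entries. Hence $E\|V\|^2\le C$, and we may take $B=C\ell$ and $v=Ch$. With $t=\ell^2$, the bound is at most $C(N^{-1/2}+\ell\sqrt{h/N})\le Ch^{p+1/2}$, by (A.3). The Gaussian part has squared norm at most $C\ell^2\sigma^2\le Ch^{2p+1}$ w.o.p. ∎

We can now justify the shorter messages of Remark 2. If $n\varepsilon_*^2\ge D_h$, then $\ell\sigma_0<n^{-1/2}/2\le\rho_\star/2$. As in Lemma 3, the maximizer $\hat\omega_j$ of machine $j$'s own noisy $Z_{j,2}$ then satisfies $\theta(\hat\omega_j)\le C\ell^3\rho_\star$ w.o.p. Let the machine send $\hat\omega_j$ and, for $a=0,1$, only the noisy entries at $\omega=0$ and at those $\omega\in\Omega_m$ with $\theta(\omega,\hat\omega_j)\le\ell^5\rho_m$. This is post-processing, and it leaves $\tilde O(D_h)$ entries. The server uses $\hat\omega=\hat\omega_1$ and sets missing entries to zero. No frequency in $\Omega(\alpha)$ is lost, and the discarded entries have modulus at most $2\ell$ w.o.p. Thus Lemma 3 is unchanged.

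### A.3 Convergence rates

Define the polynomial $p_k$ by $p_k(u/h-k)=f_{0,k}(u)-\hat f_k(u)$, and let $|p_k|$ be the norm of its coefficient vector. Taylor's theorem gives
$$
(f_0-\hat f)(u)=p_k(u/h-k)+O(h^p)\qquad(|u-kh|\le4h). \tag{A.5}
$$
Let $\Gamma_k(\alpha)=h^{-1}\{P(\kappa_kv_k^{i+i'})\}_{0\le i,i'\le r}$ and $M_k(f,\alpha)=h^{-1}P[\kappa_kq_k\{f_0(U)-f_k(\alpha^\top X)\}]$. Abbreviate $M=M(\hat f,\hat\alpha)$ and $\Delta=\|\hat\alpha-\alpha_0\|$.

**Lemma 5.** *W.o.p., $\|M\|_h+\Delta+\|\hat f-f_0\|_2\le Ch^p$, and for every $k$,*
$$
\lambda_{\min}\{\Gamma_k(\hat\alpha)\}\,|p_k|\le\|M_k\|+Ch^p,\qquad\Gamma_k(\hat\alpha)=\Gamma_k(\alpha_0)+O(h). \tag{A.6}
$$

*Proof.* For $f\in\mathcal H$, the function $f_k(\alpha^\top x)$ is a polynomial in $v_k$ with bounded coefficients. Lemmas 3 and 4 therefore give $\|\hat M(f,\alpha)-M(f,\alpha)\|_h\le Ch^p$ uniformly on $\mathcal H\times\hat{\mathcal A}$. Also $\|M_k(f_0,\alpha^\circ)\|\le C(h^p+1/N)$. By (2.2), $\|M\|_h\le Ch^p$.

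To bound $\Delta$, assume $\Delta>0$ and set
$$
H^*(x)=\{f_0(\alpha_0^\top x)-f_0(\hat\alpha^\top x)\}/\Delta .
$$
On the unit ball, $H^*$ is bounded by $L$ and is $2L$-Lipschitz. Let $H$ be a polynomial of degree at most $r_0$ within $\eta$ of it. For families of functions indexed by $\mathcal K=\{k:|kh|\le3b/2\}$, put $\langle F,F'\rangle=\sum_{k\in\mathcal K}P(\kappa_kF_kF_k')$, with seminorm $\|\cdot\|_*$. Here $\kappa_k$ and $v_k$ are evaluated at $\hat\alpha$. Consider
$$
R_k=f_0(U)-\hat f_k(\hat\alpha^\top X)=\Delta H^*+p_k(v_k)+O(h^p),\qquad\tilde R_k=\Delta H+p_k(v_k),
$$
where the expansion holds on the support of $\kappa_k$.

The function $\Delta H^*+p_k(v_k)$ equals $f_0(U)$ minus a function of $\hat\alpha^\top X$, and $\sum_{\mathcal K}\kappa_k=1$ on $Q_0$. Moreover $\theta(\hat\alpha)=\Delta\|\hat\alpha+\alpha_0\|/2\ge\Delta/L$. By Lemma 1, this family has seminorm at least $4\eta\Delta$. Consequently
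$$
\|\tilde R\|_*\ge3\eta\Delta,\qquad\|\tilde R-R\|_*\le\eta\Delta+Ch^p\le\|\tilde R\|_*/3+Ch^p .
$$
By (A2), the density of $\hat\alpha^\top X$ is bounded below on $[-7b/4,7b/4]$. Hence
$$
\Big(h\sum_{\mathcal K}|p_k|^2\Big)^{1/2}\le C\|\{p_k(v_k)\}_k\|_*\le C(\|\tilde R\|_*+\Delta)\le C\|\tilde R\|_* .
$$
Each $\tilde R_k$ is a linear combination of the entries of $q_k$, with coefficient norm at most $C(\Delta+|p_k|)$. The Cauchy–Schwarz inequality gives $\langle\tilde R,R\rangle\le C\|\tilde R\|_*\|M\|_h$. Therefore
$$
\|\tilde R\|_*^2=\langle\tilde R,R\rangle+\langle\tilde R,\tilde R-R\rangle\le Ch^p\|\tilde R\|_*+\|\tilde R\|_*^2/3,
$$
and $\Delta\le C\|\tilde R\|_*\le Ch^p$.

For every $k$, the first $r+1$ entries of $M_k$ now equal $\Gamma_k(\hat\alpha)$ times the coefficient vector of $p_k$, up to $O(h^p)$. Also $\Gamma_k(\hat\alpha)-\Gamma_k(\alpha_0)=O(\Delta/h)=O(h)$, since $p\ge2$. This proves (A.6).

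If $kh\in I$, the density of $U$ is bounded below on at least one half of $[kh-h,kh+h]$. Thus $\lambda_{\min}\{\Gamma_k(\hat\alpha)\}\ge c$ when $h_0$ is small. These intervals cover $I$, so (A.5) and (A.6) give
$$
\|\hat f-f_0\|_2^2\le Ch\sum_k(\|M_k\|^2+h^{2p})\le Ch^{2p}.\qquad∎
$$

*Proof of Theorem 3(i).* If $h>h_0$, the bound is trivial because $\hat f\in\mathcal H$ and $\|\hat\alpha\|=1$. Otherwise $h^p=\mathcal R(\varepsilon_*)$. This implies $h\ge N^{-1/(2p+1)}$ and $D_h/(sn^2\varepsilon_*^2)\le2h^{2p+1}$. By (A.2), condition (A.3) holds, and Lemma 5 applies. ∎

### A.4 Proof of Theorems 1 and 4

In both theorems, $h=N^{-\gamma}$ with $1/(2p+2)<\gamma\le1/(2p+1)$, and $\sigma\le\ell^{-5}N^{-1/2}$. Thus (A.3) holds, and Lemma 5 gives the link rate. We prove (2.4) on the events of Lemmas 3–5. Note that $\tilde O(h^{p+1})=o(N^{-1/2})$.

*Step 1: deterministic counterparts.* Define $z_k,\Phi_k,\psi_h,F_h$ by the formulas for $\hat z_k,\hat\Phi_k,\hat\psi,\hat F$, with $(f_0,\alpha_0,P)$ in place of $(\hat f,\hat\alpha,\hat\mu_0)$. Then $|z_k|\le L$ and $\|\Phi_k\|\le1$. The functions $\psi_h$ and $F_h$ are bounded on the support of $\chi$, and $F_h(X)=f_0(U)+O(h^p)$. Lemmas 3–5 give, uniformly in $k$,
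$$
\hat\Gamma_k-\Gamma_k(\alpha_0)=\tilde O(h),\qquad\hat\Phi_k-\Phi_k=\tilde O(h).
$$
Call $k$ *active* if $\lambda_{\min}\{\Gamma_k(\alpha_0)\}\ge1/(2\ell)$. For inactive $k$ we have $\hat z_k=z_k=0$. For active $k$, (A.6) and $\|M_k\|\le C\ell h^p$ give $|p_k|=\tilde O(h^p)$. By (A.5), the same bound holds for $p_{k'}$ when $|k'-k|\le2$.

The linear coefficient of $p_k$ is $h(f_0'-\hat f')(kh)$. Hence $(\hat f'-f_0')(kh)$ and $\hat z_k-z_k$ are $\tilde O(h)$ for active $k$. It follows that $\hat\psi-\psi_h=\tilde O(h)$ uniformly on the unit ball.

*Step 2: the limit of $\psi_h$.* Let $g_0$ be the density of $U$, and let $g_1(u)=g_0(u)E(X\mid U=u)$. These are the integrals of $g(x)$ and $xg(x)$ over the hyperplane $\{\alpha_0^\top x=u\}$. By (A2), $\int\|g_i(u+t)-g_i(u)\|\,du\le C|t|$ for $i=0,1$. We may therefore choose versions with total variation at most $C$.

Almost surely, $U$ is a continuity point of both functions and $g_0(U)>0$. For such $U$ and $|kh-U|<h$, we eventually have $z_k=f_0'(kh)$, and $\Phi_k\to g_1(U)/g_0(U)$. By bounded convergence, $\psi_h\to\psi_0$ in $L_2(P)$. Hence
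$$
V_h:=P\{\psi_hf_0'(U)X^\top\}\to E(\psi_0\psi_0^\top).
$$
For a unit vector $e\perp\alpha_0$, the variable $e^\top X$ is not a function of $U$ on $Q_0$, where $f_0'(U)\ne0$. Thus $E(e^\top\psi_0)^2>0$. The columns of $\mathrm J$ form a basis of $\alpha_0^\perp$, so $A$ is invertible.

For active $k$, we have $\int\kappa(u/h-k)(g_1-\Phi_kg_0)(u)\,du=0$. On $[kh-h,kh+h]$, each coordinate of $g_1-\Phi_kg_0$ is therefore bounded by its oscillation there. These oscillations sum to at most $C$. So every bounded function $\varrho$ satisfies
$$
\|P\{\psi_h\varrho(U)\}\|\le Ch\max_{k\text{ active}}\ \sup_{|u-kh|\le h}|\varrho(u)|. \tag{A.7}
$$

*Step 3: the stochastic term.* Each entry of $\hat\psi$ and $\hat\psi\hat F$ is a combination of $O(1/h)$ atoms with direction $\hat\alpha$ and bounded coefficients. By Step 1, these coefficients differ by $\tilde O(h)$ from those of the corresponding atoms with direction $\alpha_0$ in $\psi_h$ and $\psi_hF_h$. By Lemma 4 and $\Delta/h\le Ch$, changing both the coefficients and the direction changes $\mathcal E_a$ by
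$$
h^{-1}\,\tilde O(h\sqrt{h/N})=o(N^{-1/2}).
$$
By (A.4), $W_1(\psi_h)$ and $W_0(\psi_hF_h)$ are $O_{\mathbb P}(\sigma)=o_{\mathbb P}(N^{-1/2})$. By Step 2, (A3) and (A.1), $\psi_h(Y^*-F_h)\to\xi\psi_0$ in $L_2(P)$. Lemma 3 thus gives
$$
\hat S=P[\hat\psi\{f_0(U)-\hat F\}]+P_N(\xi\psi_0)+o_{\mathbb P}(N^{-1/2}). \tag{A.8}
$$

*Step 4: the drift.* Let $\varrho(u)=\sum_k\kappa(u/h-k)(f_0-\hat f_k)(u)$. By Step 1, $\varrho=\tilde O(h^p)$ and $\varrho'=\tilde O(h^{p-1})$ within distance $2h$ of $kh$, for every active $k$. Wherever $\hat\psi(X)$ or $\psi_h(X)$ is nonzero, we therefore have
$$
\begin{aligned}
f_0(U)-\hat F(X)&=f_0(U)-f_0(\hat\alpha^\top X)+\varrho(\hat\alpha^\top X)\\
&=f_0'(U)X^\top(\alpha_0-\hat\alpha)+\varrho(U)+\tilde O(h^{2p-1}).
\end{aligned}
$$
This expression is $\tilde O(h^p)$, and $2p-1\ge p+1$. Replacing $\hat\psi$ by $\psi_h$ and using (A.7) gives
$$
P[\hat\psi\{f_0(U)-\hat F\}]=V_h(\alpha_0-\hat\alpha)+\tilde O(h^{p+1}).
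$$
Lemmas 3 and 4 and Step 1 also give $\hat V=V_h+\tilde O(h)$. Since $\alpha_0-\hat\alpha=\hat{\mathrm J}(\tau_0-\hat\tau)+O(\Delta^2)$, (A.8) becomes
$$
\hat S=\hat V\hat{\mathrm J}(\tau_0-\hat\tau)+P_N(\xi\psi_0)+o_{\mathbb P}(N^{-1/2}).
$$
As $\hat{\mathrm J}^\top\hat V\hat{\mathrm J}\to A$ in probability, (2.3) yields
$$
\bar\tau-\tau_0=A^{-1}\mathrm J^\top P_N(\xi\psi_0)+o_{\mathbb P}(N^{-1/2}).
$$
The central limit theorem and the delta method give (2.4). ∎

### A.5 The lower bound

Define signs $\epsilon_l$ by $\sum_{l=0}^{2^d-1}\epsilon_lz^l=\prod_{i=0}^{d-1}(1-z^{2^i})$. This polynomial has a zero of order $d$ at $1$, so $\sum_l\epsilon_ll^i=0$ for $0\le i<d$. For an integer $B\ge1$ and a function $\Xi$ supported in $(0,1)$, put
$$
\Psi_k[\Xi](u)=\sum_{l=0}^{2^d-1}\epsilon_l\,\Xi\{2^d(Bu/b-k)-l\},\qquad k=0,\dots,B-1 .
$$
This function is supported in $I_k=[kb/B,(k+1)b/B]$, and is orthogonal to all polynomials of degree below $d$.

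**Lemma 6.** *If $|\Xi|\le1$, and $|F|\le1$ is supported in the unit ball, then*
$$
\int_{\|\alpha\|=1}\sum_k\Big|\int F(x)\Psi_k[\Xi](\alpha^\top x)\,dx\Big|^2d\alpha\le CB^{-d}.
$$

*Proof.* The inner integral equals $\int R\,\Psi_k$, where $R(u)$ is the integral of $F$ over $\{\alpha^\top x=u\}$. We have $\mathcal FR(t)=\mathcal FF(t\alpha)$. Split $R=R_1+R_2$ into the frequencies $|t|\le B$ and $|t|>B$. For $R_1$, subtract a Taylor polynomial of degree $d-1$ on each $I_k$. The Cauchy–Schwarz inequality then gives
$$
\sum_k\Big|\int R\,\Psi_k\Big|^2\le CB^{-1-2d}\int|R_1^{(d)}|^2+CB^{-1}\int|R_2|^2\le CB^{-d}\int|t|^{d-1}|\mathcal FF(t\alpha)|^2dt .
$$
Integrate over $\alpha$, and use polar coordinates and Plancherel's identity. ∎

*Proof of Theorem 3(ii).* We bound the error probability under a prior that does not depend on the public seed, so we may fix the seed.

*Step 1: the prior.* Put
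$$
B_1=N^{\frac1{2p+1}},\quad B_2=(sn^2\varepsilon^2)^{\frac1{2p+2}},\quad B_3=(sn^{(d+3)/2}\varepsilon^2)^{\frac1{2p+d+1}},\quad B=\lceil\min_iB_i\rceil .
$$
Let $\lambda=c_0B^{-p}$, with $c_0\in(0,1]$ to be chosen. Then $\lambda\ge cc_0\min\{1,\mathcal R(\varepsilon)\}$.

Fix a smooth compactly supported $f_*$ that vanishes on $[0,b]$ and has $f_*'(-b)=1$. Fix a nonzero smooth $\phi$ supported in $(0,1)$ with $|\phi|\le1$. For $\vartheta\in\{\pm1\}^B$, set
$$
f_\vartheta=f_*+\lambda\sum_k\vartheta_k\Psi_k[\phi].
$$
Let $P_{\alpha,\vartheta}$ be the model with index $\alpha$, link $f_\vartheta$, uniform design on the unit ball, and independent standard normal errors. Draw $\vartheta$ uniformly. Independently, draw $\alpha$ uniformly from the spherical cap $\|\alpha-e_1\|\le1/(2\sqrt n)$, where $e_1$ is the first coordinate vector. All these models belong to $\mathcal P$ when $L\ge L_0(d,p,b)$.

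In the rest of the proof, $P=P_{\alpha,\vartheta}$, and $P'$ is obtained by flipping $\vartheta_k$. Let $\varphi$ be the standard normal density. Since $f_*=0$ on $I_k$, the signed measure $P-P'$ has density
$$
\vartheta_k\,g(x)\,\Psi_k[\Xi_y](\alpha^\top x),\qquad\Xi_y(v)=\varphi\{y-\lambda\phi(v)\}-\varphi\{y+\lambda\phi(v)\}, \tag{A.9}
$$
and $\int\sup_v|\Xi_y(v)|\,dy\le C\lambda$.

Let $d_H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. Let $\mathcal D(\alpha,\vartheta,k)$ be this squared distance between the joint laws of the messages under $P$ and $P'$. We show that its average over $(\alpha,\vartheta,k)$, with $k$ uniform, is at most $1/4$.

*Step 2: the privacy constraint.* Fix a machine $j$, a position $i$, and the other $n-1$ records $z_{-i}$. Let $\mathcal Q_z$ be the message law when record $i$ equals $z$, and let $\mathcal Q_0$ be this law at a fixed reference record. Take a jointly measurable density of the absolutely continuous part of $\mathcal Q_z$ with respect to $\mathcal Q_0$. Clip it to $[e^{-\varepsilon},e^\varepsilon]$, and call its value at the message $t$ by the name $1+H_t(z)$. Then $|H_t|\le2\varepsilon$.

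The two privacy inequalities between $\mathcal Q_z$ and $\mathcal Q_0$ show that $\mathcal Q_z$ is within $L_1$ distance $2\delta$ of the measure $\{1+H_t(z)\}\mathcal Q_0(dt)$. On finite measures, $d_H$ is a metric whose square is at most the $L_1$ distance. Hence
$$
d_H^2\Big(\int\mathcal Q_z\,dP,\int\mathcal Q_z\,dP'\Big)\le12\delta+3\mathcal I_{ji}(z_{-i}),\qquad\mathcal I_{ji}(z_{-i})=\int\Big|\int H_t\,d(P-P')\Big|^2\mathcal Q_0(dt).
$$
Neither $H_t$ nor $\mathcal Q_0$ depends on $(\alpha,\vartheta,k)$.

Now change the laws of a machine's records from $P'$ to $P$ one at a time. We use the triangle inequality for $d_H$, the joint convexity of $d_H^2$, and the subadditivity of $d_H^2$ over independent machines. These give
$$
\mathcal D(\alpha,\vartheta,k)\le12Nn\delta+3n\sum_{j=1}^s\sum_{i=1}^n\int\mathcal I_{ji}\,d\{P^{i-1}\otimes(P')^{n-i}\}. \tag{A.10}
$$
The first term is less than $1/8$.

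*Step 3: the first two regimes.* If $B\ge B_1$, the Kullback–Leibler divergence between the raw samples gives $\mathcal D\le CN\lambda^2/B\le Cc_0^2$. If $B\ge B_2$, we use $\|P-P'\|_1\le C\lambda/B$, which follows from (A.9). Then (A.10) gives
$$
\mathcal D\le1/8+Csn^2\varepsilon^2\lambda^2/B^2\le1/8+Cc_0^2 .
$$

*Step 4: the third regime.* In the remaining case $B_3\le B<B_2$. Since $B_3^{2p+d+1}=B_2^{2p+2}(\sqrt n)^{d-1}$, this forces $B_3>\sqrt n$. As $p\ge2$, we get $\lambda\le1/n$. Uniformly over the prior and over $\|x\|\le1$,
$$
f_\vartheta(\alpha^\top x)=f_*(x_1)+f_*'(x_1)x^\top(\alpha-e_1)+O(1/n).
$$
Let $P_*$ be the model with regression function $f_*(x_1)$, and put $\xi_l=Y_l-f_*(X_{l1})$. The likelihood ratio of $P^{i-1}\otimes(P')^{n-i}$ to $P_*^{n-1}$ is at most
$$
\Lambda=\exp\Big\{n^{-1/2}\Big\|\sum_{l\ne i}\xi_lf_*'(X_{l1})X_l\Big\|+\frac Cn\sum_{l\ne i}|\xi_l|\Big\},
$$
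which does not depend on $(\alpha,\vartheta,k)$. Under $P_*$ and given the design, the first term in the exponent is the norm of a centered Gaussian vector in $\mathbb R^d$ with bounded covariance. The second has bounded exponential moments by Jensen's inequality. By the Cauchy–Schwarz inequality, $\int\Lambda\,dP_*^{n-1}\le C$.

We may thus replace the measure in (A.10) by $\Lambda\,dP_*^{n-1}$, and average over $(\alpha,k)$ with $z_{-i}$ and $t$ fixed. The cap has area at least $cn^{-(d-1)/2}$. For each $y$, apply Lemma 6, after rescaling, to $x\mapsto H_t(y,x)g(x)$ and $\Xi_y$. By (A.9) and Minkowski's inequality in $y$,
$$
E_{\alpha,k}\Big|\int H_t\,d(P-P')\Big|^2\le C\varepsilon^2\lambda^2n^{(d-1)/2}B^{-d-1}.
$$
Substituting in (A.10) gives
$$
E\,\mathcal D\le1/8+Cc_0^2\,sn^{(d+3)/2}\varepsilon^2B^{-(2p+d+1)}\le1/8+Cc_0^2 .
$$
For small $c_0$, we therefore have $E\,\mathcal D\le1/4$ in all three regimes.

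*Step 5: testing.* Let $\check f$ be any estimator, possibly depending on $\alpha$. Let $\check\vartheta$ minimize $\|\check f-f_\vartheta\|_2$, and let $\mathcal W$ be the fraction of its coordinates that are wrong. Total variation distance is at most $d_H$. Testing each coordinate with $\alpha$ and the other coordinates known gives
$$
E\,\mathcal W\ge\tfrac12\{1-(E\,\mathcal D)^{1/2}\}\ge\tfrac14 .
$$
Since $\mathcal W\le1$, it follows that $\mathbb P(\mathcal W\ge1/8)\ge1/7$. Finally,
$$
\|\check f-f_\vartheta\|_2\ge\tfrac12\|f_{\check\vartheta}-f_\vartheta\|_2\ge c\lambda\sqrt{\mathcal W},
$$
which proves the theorem. ∎

*Proof of Corollary 1.* Here $\varepsilon_*^2\asymp\ell^{-(8d+10)}$. With $h=N^{-1/(2p+1)}$,
$$
D_h/n=N^{1/(2p+1)}/n+(n_*/n)^{(d+1)/2}.
$$
If $n\ge n_*\ell^{18}$, the first term is polynomially small. The second is at most $\ell^{-(9d+9)}=o(\varepsilon_*^2)$, because $d\ge2$. So Theorem 4 applies. If $n=o(n_*)$, the third term of (1.1), divided by the first, is of order $(n_*/n)^{p(d+1)/\{2(2p+d+1)\}}\to\infty$. Apply Theorem 3(ii). ∎

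## References

Acharya, J., C. L. Canonne, Z. Sun, and H. Tyagi (2022). The role of interactivity in structured estimation. arXiv:2203.06870.

Allouche, J.-P. and J. Shallit (1999). The ubiquitous Prouhet–Thue–Morse sequence. In *Sequences and Their Applications*, pp. 1–16. Springer.

Auddy, A., X. Peng, and S. Paul (2026). Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656.

Bickel, P. J., C. A. J. Klaassen, Y. Ritov, and J. A. Wellner (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique 334*, 495–500.

Bun, M., J. Nelson, and U. Stemmer (2019). Heavy hitters and the structure of local privacy. *ACM Transactions on Algorithms 15*(4).

Butucea, C., A. Rohde, and L. Steinberger (2023). Interactive versus noninteractive locally differentially private estimation: Two elbows for the quadratic functional. *The Annals of Statistics 51*(2), 464–486.

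Cai, T. T., A. Chakraborty, and L. Vuursteen (2024). Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. arXiv:2406.06755.

Chatalic, A., V. Schellekens, F. Houssiau, Y.-A. de Montjoye, L. Jacques, and R. Gribonval (2022). Compressive learning with privacy guarantees. *Information and Inference 11*(1), 251–305.

Duchi, J. C., M. I. Jordan, and M. J. Wainwright (2018). Minimax optimal procedures for locally private estimation. *Journal of the American Statistical Association 113*(521), 182–201.

Dwork, C. and A. Roth (2014). The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science 9*(3–4), 211–407.

Härdle, W., P. Hall, and H. Ichimura (1993). Optimal smoothing in single-index models. *The Annals of Statistics 21*(1), 157–178.

He, S., J. Zhang, and X. Chen (2023). Differentially private sliced inverse regression in the federated paradigm. arXiv:2306.06324.

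Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *Journal of Econometrics 58*, 71–120.

Jiang, R. and Y. Peng (2023). A short note on fitting a single-index model with massive data. *Statistical Theory and Related Fields 7*(1), 49–60.

Natterer, F. (1986). *The Mathematics of Computerized Tomography*. Wiley.

Wang, L., F. Zhang, and H. Liang (to appear). Distributed learning of single-index model with differential privacy and massive data. *Statistica Sinica*. doi:10.5705/ss.202025.0406.

Xia, X., L. Zhang, and Z. Cai (2024). Differentially private sliced inverse regression: Minimax optimality and algorithm. arXiv:2401.08150.

Zhu, Z., W. Xu, and L. Zhu (2025). Distributed mean dimension reduction through semi-parametric approaches. *Statistica Sinica 35*, 111–129.
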